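# Nearly matching bounds on the best rate of uniform convergence with V-geometrically ergodic Markov chain samples

Claude

*Autonomous unpublished manuscript*

**Abstract** Generalization bounds for the Empirical Risk Minimization (ERM) algorithm with Markov chain samples count dependence as a loss. We determine how much can be gained from it. Consider $m$ observations of a function of a stationary V-geometrically ergodic chain that forgets its past on the time scale $T$. For every bounded, pointwise separable loss class and all $m\ge T^7$, we prove that the smallest attainable expected uniform deviation, for the worst distribution, equals
$$\max_{j\le m}\ a_j\sqrt{\frac{j\min(j,T)}{mT}}$$
up to a power of $\ln(em)$. Here $a_j$ is the largest margin at which the absolutely convex hull of the class, taken modulo constants, shatters $j$ points. The lower bound holds with an absolute constant for all $m\ge T$. The chain giving the upper bound may depend on the class and the distribution. For least squares over a Hölder ball of smoothness $q\notin\{d/2,d\}$ in dimension $d$, we remove the logarithms for all $m\ge T\ln^2(eT)$. For uniform convergence, the best Markov sample is then worth of order $m$, $mT^{2q/d-1}$ or $mT$ independent observations, according as $q<d/2$, $d/2<q<d$ or $q>d$.

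## 1 Introduction

The generalization ability of the ERM algorithm is controlled by the rate at which empirical risks converge uniformly to expected risks. For independent and identically distributed (i.i.d.) samples, the worst-case rate of every bounded class is described, up to logarithms, by its fat-shattering dimension (see [2, 17]).

Much work has gone into dependent samples. Yu [25] treated mixing sequences by blocking. Zou, Xu and Chang [27] treated V-geometrically ergodic chains with rate $\rho$, and obtained an effective number of observations of order $\sqrt{m\ln(1/\rho)}$. Adamczak [1], Dedecker and Gouëzel [8], and Bertail and Portier [4] proved bounds in which this number is linear or nearly linear in $m$. Ziemann and Tu [26] showed that in certain regression problems the leading term does not involve the mixing time. See [13] for recent kernel bounds. At best, such results say that Markov samples are about as good as independent ones.

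The motivation of [27], however, was the good empirical performance of Markov samples, and later experiments report that they can outperform i.i.d. samples (see [24]). Dependence can indeed help.

*Example 1* Place five states on a cycle, and let $T\ge2$. At each step, move to the next state with probability $1-1/T$, and otherwise jump to a uniformly chosen state. The effective number of observations in [27] is of order $\sqrt{m/T}$. Yet each stretch between two jumps visits all states equally often, up to one visit. For $m\ge T$ the empirical frequencies therefore have error $O((mT)^{-1/2})$, as if there were $mT$ independent observations.

This raises the following problem. Given a loss class and a time within which the chain must forget its past, how small can the uniform deviation be?

Two neighbouring subjects have been studied. The first is the asymptotic variance of samplers on finite spaces. Optimal transition matrices were investigated in [6, 12]. Chatterjee [5] showed that averages can converge long before a nonreversible chain mixes, and Doshi, Hu and Eun [10] reduced the variance by using the whole history. The second subject is discrepancy theory, which constructs one finite point set that beats an i.i.d. sample (see [3, 11, 16]). Closest to our work is that of Dadush, Nikolov, Talwar and Tomczak-Jaegermann [7], who characterized vector balancing in every norm up to logarithms. To our knowledge, the trade-off between mixing and uniform convergence has not been determined before.

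We determine it, up to logarithms, for every bounded pointwise separable class, in the worst case over distributions and for $m\ge T^7$. The sampler may have hidden states and may depend on the distribution.

There are two difficulties. The lower bound must exclude cancellations along every admissible chain, with no assumption of reversibility, densities or spectral gap. For the upper bound it is not enough to concatenate independent point sets of small discrepancy, because in a supremum norm an average of $r$ independent errors need not decrease like $r^{-1/2}$. We balance all the point sets against common subspaces, which are found by methods of convex geometry.

Section 2 sets up the problem, Section 3 states the results and Section 4 proves them. Section 5 lists what remains open.

## 2 Preliminaries

The letters $c,C$ denote positive absolute constants, unless other dependence is indicated. We use the ergodicity condition of [27].

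**Definition 1** A stationary Markov chain $(X_t)$ on a standard Borel space, with kernel $P$ and stationary law $\Pi$, is *V-geometrically ergodic* if there are a measurable function $V\ge1$ and finite constants $\gamma\ge1$, $B\ge 1$, $0<\rho<1$ such that
$$\|P^n(x,\cdot)-\Pi\|_{TV}\le\gamma\rho^nV(x)\quad\text{for all }x\text{ and }n\ge1,\qquad \int V\,d\Pi\le B .$$
It has *time scale at most $T$* if the constants can be chosen with $\ln(e\gamma B)/\ln(1/\rho)\le T$.

Since $\min(1,s)\le s^{1/\ln(e\gamma B)}$, such a chain satisfies
$$\beta(n):=\int\|P^n(x,\cdot)-\Pi\|_{TV}\,\Pi(dx)\le e^{1-n/T}.\tag{1}$$

**Definition 2** Let $\pi$ be a probability measure on a standard Borel space $\mathcal Z$. A *$(\pi,T)$-sample* is a sequence $z_t=\varphi(X_t)$, where $(X_t)$ has time scale at most $T$, $\varphi$ is measurable, and $z_t$ has law $\pi$.

*Remark 1* The map $\varphi$ gives the sampler a memory. If $\pi$ has no atoms and the loss functions are equicontinuous on a compact metric space, this adds no power. Cut $\mathcal Z$ into small cells $A$, and use a measure isomorphism that maps each $\varphi^{-1}(A)$ onto $A$. This produces a Markov chain on $\mathcal Z$ itself, with the same time scale, that stays arbitrarily close to $(z_t)$.

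Let $\mathcal H$ be a hypothesis space and $\ell$ a loss function. Write $\mathcal E(f)=\int\ell(f,z)\,\pi(dz)$ and $\mathcal E_m(f)=\frac1m\sum_{t=1}^m\ell(f,z_t)$. We study
$$\Delta_m=\mathbb E\sup_{f\in\mathcal H}|\mathcal E(f)-\mathcal E_m(f)|,\qquad \Delta^*(m,T)=\sup_\pi\ \inf_{(\pi,T)\text{-samples}}\Delta_m .$$
For an empirical risk minimizer $f_{\mathbf z}$, both $\mathbb E|\mathcal E(f_{\mathbf z})-\mathcal E_m(f_{\mathbf z})|$ and $\mathbb E\,\mathcal E(f_{\mathbf z})-\inf_{\mathcal H}\mathcal E$ are at most $\Delta_m$.

Let $\mathcal F=\{\ell(f,\cdot):f\in\mathcal H\}$ be the loss class. For a signed measure $\xi$, put $\xi g=\int g\,d\xi$ and $\|\xi\|=\sup_{g\in\mathcal F}|\xi g|$.

**Definition 3** For $j\ge1$, let
$$a_j=\sup_{u_0,\dots,u_j\in\mathcal Z}\ \inf_{|c_1|+\dots+|c_j|=1}\Big\|\sum_{i=1}^jc_i(\delta_{u_i}-\delta_{u_0})\Big\| .$$

The sequence $a_j$ is nonincreasing, and $a_1$ is the supremum of the oscillations of the members of $\mathcal F$. By the separation theorem, the infimum is the largest $a$ for which the closed absolutely convex hull of the vectors $(g(u_i)-g(u_0))_{i\le j}$, $g\in\mathcal F$, contains $[-a,a]^j$.

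We write $\mathcal N(K,|\cdot|,t)$ for the least number of closed balls of radius $t$ in the seminorm $|\cdot|$, centered in $K$, that cover $K$. Only two assumptions are made on the loss class.

(i) Its members are measurable and uniformly bounded.

(ii) It is pointwise separable: every member is the pointwise limit of a sequence from a fixed countable subclass. We may therefore take $\mathcal F$ countable in the proofs.

## 3 Main results

For $1\le T\le m$, set
$$\psi_j=a_j\sqrt{j\min(j,T)},\qquad D_m=\max_{j\le m}\psi_j,\qquad \Sigma_m=\sum_{j\in\{1,2,4,\dots\},\ j\le m}\psi_j\sqrt{\ln(ej)} .$$
Monotonicity of $a_j$ gives $D_m/2\le\Sigma_m\le CD_m\ln^{3/2}(em)$.

**Theorem 1** *For every loss class and all $1\le T\le m$, there is a finitely supported $\pi$ such that every $(\pi,T)$-sample satisfies*
$$\Delta_m\ge\frac{c\,D_m}{\sqrt{mT}} .$$

**Theorem 2** *For every loss class, every $\pi$ and every $T\ge1$, there is a $(\pi,T)$-sample, driven by a uniformly ergodic chain, such that*
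$$\Delta_m\le\frac{C\ln^5(eT)\,\Sigma_m}{\sqrt{mT}}\qquad\text{for all }m\ge T^7 .$$
*Consequently, for $m\ge T^7$,*
$$\frac{c\,D_m}{\sqrt{mT}}\le\Delta^*(m,T)\le\frac{C\ln^{13/2}(em)\,D_m}{\sqrt{mT}} .\tag{2}$$

*Remark 2* For $T=1$ the sample in Theorem 2 is i.i.d., and the rate is $\max_{j\le m}a_j\sqrt{j/m}$ up to logarithms. Formula (2) says that the best Markov sampler multiplies the $j$th term by $\sqrt{j/T}$ when $j<T$, and cannot improve the terms with $j\ge T$.

*Remark 3* Reversible chains cannot achieve this gain as $m\to\infty$. Let $g$ be the indicator of a set of probability $p\le1/6$. The spectral theorem and the inequality $\frac{1+x}{1-x}\ge1+2x$ show that its asymptotic variance along a reversible chain is at least
$$\operatorname{Var}g+2\operatorname{Cov}(g(z_1),g(z_2))\ge p-3p^2\ge p/2$$
(compare [12]). Give mass $1/(6j)$ to each of $u_1,\dots,u_j$, chosen nearly extremal in Definition 3, and the rest to $u_0$. The central limit theorem then yields $\liminf_m\sqrt m\,\Delta_m\ge ca_j\sqrt j$, whatever the time scale.

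For the Hölder classes considered in [27] we obtain the exact order.

**Proposition 1** *Let $\mathcal H$ be the unit ball of $C^q([0,1]^d)$, where $q>0$ and $q\notin\{d/2,d\}$. Let $\mathcal F$ be either $\mathcal H$ itself or the class $\{(f(x)-y)^2:f\in\mathcal H\}$ on $[0,1]^d\times[-1,1]$. For $T\ge1$ and $m\ge T\ln^2(eT)$, with constants depending only on $q$ and $d$,*
$$\Delta^*(m,T)\asymp\begin{cases}m^{-q/d},&q<d/2,\\ m^{-1/2}\,T^{1/2-q/d},&d/2<q<d,\\ (mT)^{-1/2},&q>d.\end{cases}$$

*Remark 4* Here the sampler need not know $\pi$, since it only selects points from a stream of independent draws. For $\mathcal F=\mathcal H$ and $q<d$, the lower bound already holds for the uniform distribution.

**Corollary 1** *Consider binary classification with the 0–1 loss. Suppose that $\mathcal H$ produces at most $An^v$ labelings of any $n$ points, where $v\ge1$. Then for $m\ge T^7$,*
$$\Delta^*(m,T)\le C_{A,v}\ln^7(eT)\,T^{-1/(2v)}m^{-1/2}.$$
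*For half-spaces in $\mathbb R^d$, $d\ge2$, this holds with $v=d$, and for all $m\ge T$,*
$$\Delta^*(m,T)\ge c_d\,T^{-1/(2d)}m^{-1/2}/\ln(eT).$$

## 4 Proofs of main results

We use the standard symmetrization, Khintchine, Dudley and Sudakov inequalities (see [20, 23]), together with two deeper results.

A class $K$ *$t$-shatters* $u_1,\dots,u_j$ if there are levels $s_i$ such that, for every $I\subset\{1,\dots,j\}$, some $g\in K$ has $g(u_i)\ge s_i+t$ on $I$ and $g(u_i)\le s_i$ off $I$. Let $\mathrm{vc}(K,t)$ be the supremum of such $j$.

**Lemma 1** ([17]) *If the members of $K$ are bounded by $1$, then for every probability measure $\mu$ and $0<t<1$,*
$$\ln\mathcal N(K,L^2(\mu),t)\le C\,\mathrm{vc}(K,ct)\ln(2/t).$$

Let $\Gamma$ be a standard Gaussian vector, $w(A)=\mathbb E\sup_{x\in A}\langle\Gamma,x\rangle$, and $\|\cdot\|_A$ the norm with unit ball $A$.

**Lemma 2** (Figiel and Tomczak-Jaegermann, Pisier; see [20]) *For every symmetric convex body $A\subset\mathbb R^n$ there is a positive definite $U$ with*
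$$w(UA)\,\mathbb E\|\Gamma\|_{UA}\le Cn\ln(en).$$

The lower bound rests on the next lemma. It says that a chain cannot keep an accurate count of an event whose mean recurrence time is much longer than its memory.

**Lemma 3** *Let $(X_t)$ be a stationary Markov chain, $g$ a bounded measurable function, and $S_n=\sum_{t=1}^ng(X_t)$. Suppose that an integer $b\ge1$ satisfies $\beta(b)\le1/100$ and $b\,\Pi(g\ne0)\le1/100$. Then for all $m$,*
$$R:=\mathbb E|S_m-m\Pi g|\ge c\,|\Pi g|\sqrt{m\min(m,b)} .$$

*Proof* If $m<2b$, then $S_m=0$ with probability at least $0.98$, which suffices. Assume $m\ge2b$, and put
$$h_n(x,y)=\mathbb E[S_n\mid X_0=x,X_n=y],\qquad\omega_n=\mathbb E|S_n-h_n(X_0,X_n)| .$$

*Step 1* Let $n\le m$ and $r=\lfloor m/n\rfloor$. Condition on $X_0,X_n,\dots,X_{rn}$ and on all later states. Then $S_m$ minus its conditional mean is a sum of $r$ conditionally independent centered variables $\zeta_i$, with $\mathbb E|\zeta_i|=\omega_n$ and $\mathbb E|\sum\zeta_i|\le2R$. Symmetrization and Khintchine's inequality give
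$$4R\ge2^{-1/2}\,\mathbb E\Big(\sum\zeta_i^2\Big)^{1/2}\ge\sqrt{r/2}\ \omega_n .$$
Hence
$$\omega_n\le8R\sqrt{n/m}.\tag{3}$$

*Step 2* We adapt the classical construction of small sets (see [18]). Let
$$\epsilon(x)=\|P^b(x,\cdot)-\Pi\|_{TV}+\mathbb P_x\{g(X_t)\ne0\text{ for some }1\le t\le2b\}.$$
Define $\epsilon^*$ in the same way for the reversed chain, using the times $0\le t<2b$. Then $\Pi(\epsilon+\epsilon^*)\le0.06$, so $G=\{\epsilon+\epsilon^*\le1/4\}$ has measure at least $3/4$.

Let $Q_n$ be the law of $(X_0,X_n)$, and let $Q_n^0$ be its part coming from paths with $g(X_1)=\dots=g(X_n)=0$. We claim that on $G\times G$,
$$Q_n^0\ge\tfrac12\Pi\otimes\Pi\quad(2b\le n<4b),\qquad Q_n\ge\tfrac12\Pi\otimes\Pi\quad(n\ge2b).\tag{4}$$

For the first claim, write $n=n'+n''$ with $n',n''\in[b,2b]$. Let $p',p''\in[0,1]$ be the densities of $Q^0_{n'}\wedge(\Pi\otimes\Pi)$ and $Q^0_{n''}\wedge(\Pi\otimes\Pi)$ with respect to $\Pi\otimes\Pi$. The distance to stationarity is nonincreasing in time, so almost everywhere
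$$\int p'(x,u)\,\Pi(du)\ge1-\epsilon(x),\qquad\int p''(u,y)\,\Pi(du)\ge1-\epsilon^*(y).$$
By the Markov property, $Q_n^0$ dominates the measure with density $\int p'(x,u)p''(u,y)\,\Pi(du)$. Since $p'p''\ge p'+p''-1$, this density is at least $1/2$ on $G\times G$. The second claim follows in the same way, without the restriction on paths.

*Step 3* Let $\nu=\Pi(\cdot\mid G)$ and $\bar h_n=\int h_n\,d(\nu\otimes\nu)$ for $n\ge2b$. By (4), $\nu\otimes\nu\le4Q_n$, and also $\nu\otimes\nu\le4Q_n^0$ when $n<4b$. Therefore
$$|\bar h_m-m\Pi g|\le4R,\qquad|\bar h_n|\le4\omega_n\quad(2b\le n<4b).$$

Now let $n=n'+n''$ with $n',n''\ge2b$. By (4), $\nu^{\otimes3}$ is at most $10$ times the law of $(X_0,X_{n'},X_n)$. Given this triple, the conditional mean of $S_n-h_n(X_0,X_n)$ is
$$h_{n'}(X_0,X_{n'})+h_{n''}(X_{n'},X_n)-h_n(X_0,X_n).$$
Thus $|\bar h_n-\bar h_{n'}-\bar h_{n''}|\le10\,\omega_n$.

Split $m$ repeatedly into nearly equal halves until all lengths lie in $[2b,4b)$. At depth $s$ there are at most $2^s$ pieces, of total length at most $m$. By (3), their values $\omega_n$ sum to at most $8R\,2^{s/2}$. Only depths with $2^s\le m/b$ occur. Hence $|\bar h_m|\le CR\sqrt{m/b}$, and so $m|\Pi g|\le CR\sqrt{m/b}$. □

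*Proof of Theorem 1* We may assume $D_m>0$. Choose $j\le m$ with $\psi_j=D_m$, and points $u_0,\dots,u_j$ for which the infimum in Definition 3 is at least $a_j/2$. These points are distinct. Let $b=\max(j,\lceil6T\rceil)$, so that $b\le7m$. Let $\pi$ give mass $1/(100b)$ to each of $u_1,\dots,u_j$, and the rest to $u_0$.

For any $(\pi,T)$-sample, (1) gives $\beta(b)\le e^{-5}<1/100$. The empirical measure minus $\pi$ equals $\sum_ic_i(\delta_{u_i}-\delta_{u_0})$, where $c_i$ is the error in the frequency of $u_i$. Lemma 3 gives $\mathbb E|c_i|\ge c/\sqrt{mb}$. Hence
$$\Delta_m\ge\frac{c\,a_j\,j}{\sqrt{m\max(j,T)}}=\frac{c\,\psi_j}{\sqrt{mT}}.\qquad\square$$

We now prepare the proof of Theorem 2. It suffices to construct, for integer $T$, a sample with time scale at most $5T$ which is i.i.d. when $T=1$. The theorem follows on replacing $T$ by $\max(1,\lfloor T/5\rfloor)$. The case $a_1=0$ is trivial, so by homogeneity we assume $a_1=1$. Let $m\ge T^7$, and write $\Lambda=\ln(eT)$, $D=D_m\ge1$ and $\Sigma=\Sigma_m\ge1$.

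Fix $u_0\in\mathcal Z$, and let $K$ be the absolutely convex hull of $\{g-g(u_0):g\in\mathcal F\}$. Its members are bounded by $1$, and $\|\xi\|=\sup_{g\in K}\xi g$ whenever $\xi$ has total mass zero.

If $K$ $t$-shatters $j$ points, subtracting the functions for two opposite sign patterns shows that $a_j\ge t/2$. Set $\alpha_j=C_0a_j+j^{-2}$, with $C_0$ a large absolute constant. Lemma 1 gives, for every $\mu$ and $j$,
$$\ln\mathcal N(K,L^2(\mu),\alpha_j)\le Cj\ln(ej).\tag{5}$$
By monotonicity of $a_j$, for $j$ up to any fixed multiple of $m$,
$$\alpha_j\le CD/\sqrt{j\min(j,T)} .\tag{6}$$

**Lemma 4** *Fix $u_1,\dots,u_N$ and a seminorm $|\cdot|_*$ dominated by their empirical $L^2$ norm. Let $\eta\in[-1,1]^N$ be random, with $\mathbb E\exp\sum_i\eta_ig(u_i)\le\exp(CN|g|_*^2)$ for all $g$. If $k\le T$ is a power of two, then*
$$\mathbb E\sup_{g\in K}\sum_i\eta_ig(u_i)\le N\alpha_m+C\sqrt N\Big(\frac{\Sigma}{\sqrt k}+\int_{\alpha_k}^\infty\sqrt{\ln\mathcal N(K,|\cdot|_*,t)}\,dt\Big).$$
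*For $k=1$ the integral vanishes.*

*Proof* Replace $K$ by a minimal $\alpha_m$-net for the empirical norm, at a cost of $N\alpha_m$. Apply Dudley's inequality to this net. By (5), the radii below $\alpha_k$ contribute to the entropy integral at most $C\sum\alpha_j\sqrt{j\ln(ej)}$, summed over powers of two in $[k,m]$. This is at most $C\Sigma/\sqrt k$, because $a_j\sqrt j\le\psi_j/\sqrt k$ in that range. Finally, $K$ lies in the unit ball about $0$, and $\alpha_1\ge1$. □

**Lemma 5** *Let $k\le T$ be a power of two and $\mu$ a probability measure. There is a subspace $W$ of the span of $K$, of dimension at most $2k$ and not depending on $m$, such that the seminorm $|g|_\mu=\operatorname{dist}_{L^2(\mu)}(g,W)$ satisfies*
$$\ln\mathcal N(K,|\cdot|_\mu,t)\le\frac{C\Lambda^6D^2}{kt^2}\qquad\text{for }t\ge C_1D/k,$$
*where $C_1\ge1$ is absolute.*

*Proof* Since $D_m$ is nondecreasing in $m$, we may take $m=T^7$.

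*Step 1* Let $K_1$ be a minimal $\alpha_k$-net of $K$ in $L^2(\mu)$, and let $\mathcal G=K_1-K_1$. By (5) and Hoeffding's inequality, there is an empirical measure $\hat\mu$ on $N$ points, with $N\in[2k,Ck^7]$ a power of two, such that
$$|\langle g,g'\rangle_{\hat\mu}-\langle g,g'\rangle_\mu|\le k^{-5/2}\qquad(g,g'\in\mathcal G).\tag{7}$$
View $K$ as a subset of $\mathbb R^N$ with the empirical inner product. For $k\le j\le N$, apply (5) and (6) at the index $\lceil j/\Lambda\rceil$. They show that $K$ is covered by $e^{Cj}$ balls of radius $t_j=C\Lambda D/\sqrt{jk}$.

*Step 2* This step is the argument of Milman and Pisier [19], also used in [7]. Consider the orthogonal projection of $K$ onto a subspace of dimension $2j$, where $j\ge k$. Let $A$ be its closed $t_j$-neighbourhood in that subspace.

Take $U$ from Lemma 2. Scale it so that the subspace splits orthogonally into two $j$-dimensional invariant subspaces $H_+$ and $H_-$, with $U\ge I$ on $H_+$ and $U\le I$ on $H_-$. Let $P_\pm$ be the projections onto them.

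The set $UA\cap H_-\subset UP_-A$ is covered by $e^{Cj}$ balls of radius $2t_j$. Its volume is therefore at most that of a ball of radius $Ct_j$. Integration in polar coordinates and Jensen's inequality give
$$\mathbb E\|\Gamma\|_{UA}\ge\mathbb E\|P_-\Gamma\|_{UA}\ge c\sqrt j/t_j .$$
As $P_+U^{-1}$ is a contraction, Lemma 2 yields
$$w(P_+K)\le w(UA)\le Ct_j\sqrt j\,\ln(ej)\le C\Lambda^2D/\sqrt k .$$

Start with $\mathbb R^N$ and repeat inside $H_-$ until a subspace $\hat W$ of dimension $k$ remains. There are at most $C\Lambda$ repetitions, so the projection of $K$ onto $\hat W^\perp$ has Gaussian width at most $C\Lambda^3D/\sqrt k$. Write $|g|_{\hat\mu}$ for the distance from $g$ to $\hat W$. By Sudakov's inequality,
$$\ln\mathcal N(K_1,|\cdot|_{\hat\mu},t)\le C\Lambda^6D^2/(kt^2).\tag{8}$$

*Step 3* The space $\hat W$ is defined only on the sample, and we now transfer it to $L^2(\mu)$. For a probability vector $p$ on $\mathcal G$, consider the Gram matrices of the vectors $\sqrt{p_g}\,g$ under $\mu$ and under $\hat\mu$. By (7), their Frobenius distance and the difference of their traces are at most $k^{-5/2}$. Hence the sums of all but their $k$ largest eigenvalues differ by at most $(1+\sqrt k)k^{-5/2}\le2k^{-2}$.

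Under $\hat\mu$ this sum is at most $\sum p_g|g|^2_{\hat\mu}$. Under $\mu$ it equals $\min_M\sum p_g\langle(I-M)g,g\rangle_\mu$, where $M$ ranges over the self-adjoint operators on the span of $\mathcal G$ in $L^2(\mu)$ with $0\le M\le I$ and $\operatorname{tr}M\le k$. The minimax theorem gives a single $M$ with
$$\langle(I-M)g,g\rangle_\mu\le|g|^2_{\hat\mu}+2k^{-2}\qquad\text{for all }g\in\mathcal G .$$

Let $W$ be spanned by the eigenvectors of $M$ with eigenvalue at least $1/2$. Then $\dim W\le2k$, and $|g|_\mu^2\le2|g|_{\hat\mu}^2+4k^{-2}$ on $\mathcal G$. A $t$-net as in (8) is thus a $(\sqrt2\,t+2/k+\alpha_k)$-net of $K$ for $|\cdot|_\mu$. Since $\alpha_k\le CD/k$, the lemma follows. □

The last tool is a version of the random walk of Lovett and Meka [14].

**Lemma 6** *Let $H\subset\mathbb R^n$ be a subspace of codimension at most $n/8$. There is a symmetric random vector $\theta\in H\cap[-1,1]^n$, with at least $3n/4$ coordinates equal to $\pm1$, such that $\mathbb Ee^{\langle\theta,v\rangle}\le e^{16|v|^2}$ for all $v$.*

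*Proof* Run a Brownian motion $Y$ in $H$ from the origin. Whenever a coordinate reaches $\pm1$, freeze it, and continue in the directions of $H$ that vanish on all frozen coordinates. Then $Y_{16}$ is symmetric and $\mathbb Ee^{\langle Y_{16},v\rangle}\le e^{8|v|^2}$.

If more than $n/4$ coordinates are unfrozen at time $16$, the motion has had dimension at least $n/8$ throughout. The expected integral of the dimension is $\mathbb E|Y_{16}|^2\le n$, so this event has probability at most $1/2$. Let $\theta$ be $Y_{16}$ conditioned on its complement. By symmetry,
$$\mathbb Ee^{\langle\theta,v\rangle}=\mathbb E\cosh\langle\theta,v\rangle\le1+2(e^{8|v|^2}-1)\le e^{16|v|^2}.\qquad\square$$

*Proof of Theorem 2* The proof has four steps.

*Step 1: one block.* We use balanced rounding in the spirit of [9, 14]. Draw $L$ uniformly from $\{1,\dots,T\}$, and independently draw $T^2$ i.i.d. points $u_i$ from $\pi$. Give each point the weight $y_i=L/T^2$, and declare all of them active. While at least $64$ points are active, perform the following stage.

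Let $n$ be half the number of active points, rounded down. Let $\sigma_i$ be an integer nearest to $y_i$, minus $y_i$. Select the $n$ active points with the smallest $|\sigma_i|$. Since $|\sigma_i|\le y_i$ and the total weight is $L$, the selected points satisfy
$$|\sigma_i|\le h:=\min(1,T/n).$$

Let $\mu$ be the unconditional law of a uniformly chosen selected point. Let $k$ be the largest power of two not exceeding $\min(T,n/32)$, and take $W$ from Lemma 5. Thus $W$ is deterministic. Put $\chi=\sum\sigma_i\theta_i\delta_{u_i}$, summed over the selected points, where $\theta$ is drawn from Lemma 6 subject to
$$\sum\theta_i=0,\qquad\chi1=0,\qquad\chi g=0\quad(g\in W).$$
These are at most $2k+2\le n/8$ linear constraints.

Replace $y_i$ by $y_i+\sigma_i\theta_i$. The weights stay in $[0,1]$ and keep their sum. Since $\sum\theta_i=0$ and at least $3n/4$ coordinates are $\pm1$, at least $n/4$ coordinates equal $1$. The corresponding weights are now integers, and we deactivate exactly $\lceil n/4\rceil$ of these points.

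The number of active points is deterministic and decreases geometrically, so there are at most $C\Lambda$ stages. At the end, round the remaining weights to $0$ or $1$ by systematic sampling, which preserves their means and their integer sum.

The *block* is the list of the $L$ points of weight one. All increments are conditionally centered, so its counting measure $\xi$ satisfies $\mathbb E[\xi\mid L]=L\pi$.

*Step 2: comparison of seminorms.* Take $r=\lceil m/T\rceil\ge T^6$ independent blocks, and fix one stage. Let $|g|_b$ be the distance from $g$ to $W$ in the empirical $L^2$ norm of the $n$ points selected in block $b$. Put
$$|g|_*^2=\frac1r\sum_{b=1}^r|g|_b^2,\qquad\epsilon=\sup_{g\in K-K}\big(|g|_*-|g|_\mu\big)\ge0 .$$

We bound $\epsilon$ by a double sample argument (compare [21, Chapter II]). Let primes refer to an independent copy. Since $\mathbb E|g|_b^2\le|g|_\mu^2$, we have $\mathbb E\epsilon\le\mathbb E\sup_g(|g|_*-|g|_*')$.

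Condition on the unordered pairs formed by each selected tuple and its copy. Replace $K-K=2K$ by a $2\alpha_k$-net for the empirical norm of all $2rn$ points. This costs $C\alpha_k$, and by (5) the net has at most $e^{Ck\Lambda}$ elements. For fixed $g$,
$$\big||g|_*-|g|_*'\big|\le\frac{\big|\frac1r\sum_b(|g|_b^2-|g|_b'^2)\big|}{(|g|_*^2+|g|_*'^2)^{1/2}} .$$
The denominator is fixed by the conditioning. As $|g|_b,|g|_b'\le2$, the right side is the absolute value of a Rademacher sum with variance at most $4/r$. Hence
$$\mathbb E\epsilon\le C\big(\alpha_k+\sqrt{k\Lambda/r}\big)\le CD/k .$$

Let $t_0=2\epsilon+2C_1D/k$. For $t\ge t_0$, a $t/2$-net for $|\cdot|_\mu$ is a $t$-net for $|\cdot|_*$. Use Lemma 5 for $t_0\le t\le1$, and (5) for $\alpha_k\le t\le t_0$. This gives
$$\mathbb E\int_{\alpha_k}^\infty\sqrt{\ln\mathcal N(K,|\cdot|_*,t)}\,dt\le C\Lambda^4D/\sqrt k .\tag{9}$$

*Step 3: a sum of blocks.* Given the earlier stages, the increments $\chi_1,\dots,\chi_r$ of the fixed stage are independent, and each annihilates $W$. By Lemma 6,
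$$\mathbb E\exp\Big(h^{-1}\sum_b\chi_bg\Big)\le\exp(16rn|g|_*^2)$$
conditionally on the earlier stages. Lemma 4 and (9) therefore give
$$\mathbb E\Big\|\sum_b\chi_b\Big\|\le hrn\,\alpha_m+Ch\sqrt{rn/k}\ \Lambda^4\Sigma\le C\sqrt r\,\Lambda^4\Sigma .$$
Here we used $hn\le T$, $h\sqrt{n/k}\le C$ and $rT\alpha_m\le C\sqrt rD$.

For the initial errors $(L/T^2)\sum_i(\delta_{u_i}-\pi)$, symmetrize and apply Lemma 4 with $k=1$ and $N=rT^2$. Their sum contributes at most $C(rT\alpha_m+\sqrt r\,\Sigma)$. The final rounding changes fewer than $64$ weights per block by centered amounts bounded by one. So Hoeffding's lemma and Lemma 4 bound its contribution by $C(r\alpha_m+\sqrt r\,\Sigma)$. Adding all stages, we obtain
$$\mathbb E\Big\|\sum_{b=1}^r(\xi_b-L_b\pi)\Big\|\le C\sqrt r\,\Lambda^5\Sigma .\tag{10}$$

*Step 4: the chain.* Concatenate independent blocks. Let $X_t$ be the part of the current block from time $t$ onwards, and let $\varphi$ read its first entry. Take the stationary version of this chain. Then $z_t$ has law $\mathbb E\xi/\mathbb EL=\pi$. For $T=1$ the sample is i.i.d.

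Suppose that a block starts at time $0$. The probability that one starts at time $t$ is at least $1/T$ for $1\le t\le T$. For later $t$ it is an average of the preceding $T$ values, so the bound persists.

From any initial state, a new block starts by time $T$. Each time in $(T,2T]$ is therefore a starting time with probability at least $1/T$, while the stationary probability is $2/(T+1)$. Thus $P^{2T}(x,\cdot)\ge\Pi/2$, and
$$\|P^n(x,\cdot)-\Pi\|_{TV}\le2\cdot2^{-n/(2T)}.$$
The chain is uniformly ergodic, with time scale at most $5T$.

Let $\tau$ be the number of blocks starting at times $2,\dots,m$. It is a stopping time for these blocks, and Wald's identity gives $\mathbb E\tau\le4r$. Group the blocks into runs of $r$. The norm of a martingale is a submartingale, so optional stopping in each run gives
$$\mathbb E\Big\|\sum_{b\le\tau}(\xi_b-L_b\pi)\Big\|\le\Big(1+\frac{\mathbb E\tau}r\Big)\,\mathbb E\Big\|\sum_{b\le r}(\xi_b-L_b\pi)\Big\| .$$

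The sum $\sum_{t\le m}(\delta_{z_t}-\pi)$ differs from the stopped sum by two incomplete blocks. Their total norm is at most $2T\le2\sqrt r$. Dividing by $m$ and using (10) completes the proof. □

*Proof of Proposition 1* Constants now depend on $q$ and $d$. There are $j$ disjointly supported nonnegative bumps, each with height at least $cj^{-q/d}$, integral at least $cj^{-1-q/d}$ and support of volume at most $1/j$, whose signed sums all lie in $\mathcal H$. Thus $a_j\ge cj^{-q/d}$ for $\mathcal F=\mathcal H$. The same holds for least squares, because $(f+1)^2-(f-1)^2=4f$. Theorem 1, with the indices $j=m$, $\lfloor T\rfloor$ and $1$, gives the three lower bounds. For the uniform distribution in Remark 4, apply Lemma 3 to each of $j=100b$ bumps, with $b=6m$ or $b=\lceil6T\rceil$.

For the upper bounds, every member of $K$ has the form $g_0(x)+yg_1(x)+sy^2$, with $g_0,g_1$ in a fixed Hölder ball and $|s|\le1$. So $\ln\mathcal N(K,\|\cdot\|_\infty,t)\le Ct^{-d/q}$ (see [23, Theorem 2.7.1]). If $q<d/2$, Dudley's truncated integral gives the rate $m^{-q/d}$ for i.i.d. samples.

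Let $q>d/2$, and put $J=\max(1,T^{1-q/d})$. Use the preceding construction with an explicit $W$. It is spanned by $y^2$, by piecewise polynomials of degree less than $q$ on a grid of about $ck$ cubes, and by their products with $y$. For small $k$, take $W=\{0\}$.

Taylor's formula gives $|g|_*\le Ck^{-q/d}$ on $K$. By Dudley's inequality, for any $r\ge1$ and any configuration of points, a stage contributes at most
$$Ch\sqrt{rn}\int_0^{Ck^{-q/d}}t^{-d/(2q)}dt\le\begin{cases}C\sqrt r\,n^{1-q/d},&n\le T,\\C\sqrt r\,T^{1-q/d}\sqrt{T/n},&n>T.\end{cases}$$
Since $q\ne d$ and $n$ decreases geometrically, these terms sum to at most $C\sqrt r\,J$. The initial and final errors contribute $C\sqrt r$.

It remains to control the incomplete blocks. Apply the same rounding, with $r=1$, to any $n'\le T$ points with equal weights $\lfloor n'/2\rfloor/n'$. It shows that these points can be split into nearly equal halves, each within $CJ$ in norm of its proportional share of the counting measure.

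Order every block by repeating this splitting. An initial or final segment of length $s$ is then within $C\Lambda J$ of $(s/L)\xi$. The block covering a fixed time has a law of density $L/\mathbb EL\le2$ relative to an ordinary block, and $\mathbb E\|\xi-L\pi\|\le CJ$. So the incomplete blocks contribute at most $C\Lambda J\le C\sqrt r\,J$ for $r=\lceil m/T\rceil$. Hence $\Delta_m\le CJ/\sqrt{mT}$. □

*Proof of Corollary 1* Constants depend on $A,v,d$. Haussler's packing lemma (see [15, Lemma 5.14]) gives $\mathcal N(\mathcal F,L^2(\mu),t)\le Ct^{-2v}$ for empirical measures $\mu$ and $t\le1$. By [23, Theorem 2.6.9], this implies $\ln\mathcal N(K,L^2(\mu),t)\le Ct^{-2v/(v+1)}$, for every choice of $u_0$. The cube $[-a,a]^j$ needs $e^{cj}$ balls of empirical radius $ca$. Hence $a_j\le Cj^{-1/2-1/(2v)}$ and
$$\Sigma_m\le CT^{1/2-1/(2v)}\ln^{3/2}(eT).$$
Theorem 2 gives the upper bound. Half-spaces produce $O(n^d)$ labelings, so $v=d$ is admissible for them.

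Siegel and Xu [22] proved that the absolutely convex hull of the indicators of half-spaces cannot be covered, in $L^2$ of the unit ball, by $2^n$ balls of radius $cn^{-1/2-1/(2d)}$. Passing to functions modulo constants changes the entropy at radius $t$ by only $O(\ln(2/t))$. So (5) and monotonicity give $a_j\ge c(j\ln(ej))^{-1/2-1/(2d)}$. Apply Theorem 1 with $j=\lfloor T\rfloor$. □

## 5 Conclusions

We have determined the best worst-case rate of uniform convergence with V-geometrically ergodic samples of time scale $T$. The result holds for every bounded pointwise separable loss class, up to logarithmic factors and for $m\ge T^7$. The rate is governed by the shattering margins of the absolutely convex hull of the class, and dependence can reduce only the contributions of fewer than about $T$ points. For Hölder classes with $q\notin\{d/2,d\}$ and $m\ge T\ln^2(eT)$, the order is exact.

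Several questions are left open. We do not know whether (2) holds in the whole range $m\ge T$, or which logarithms are necessary. The sampler of Theorem 2 uses knowledge of $\pi$, and we make no claim about its computational cost. Finally, our lower bounds concern the uniform deviation, so the best attainable excess risk of the ERM algorithm may be smaller.
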